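# Optimal Robustness to Triggers of Every Shape in Federated Learning via Granularity Splicing

Claude

*Autonomous unpublished manuscript*

## Abstract

A server in Federated Learning (FL) does not know whether a backdoor will occupy a few parameters or be spread thinly over all of them, so recent defenses inspect updates at several granularities. We determine the cost of being robust at all granularities at once. We ask for a single aggregation rule whose squared error, in every symmetric norm, is at most $\kappa$ times the benign variance in that norm. With $n$ clients, at most $m<n/2$ attackers and dimension $d$, we prove that the optimal coefficient is

$$\kappa=\Theta\Big(\frac{m}{n-2m}\cdot\min\Big\{n,\frac{\log d}{\log\log d}\Big\}\Big).$$

It is attained by a new rule, GranSplice, which takes different scales of its output from different sets of clients. Filtering cannot attain it: for fixed $n$ and $m$, the best rule that selects, clips or reweights whole updates has $\kappa=\Theta\big(d^{1/(\lceil n/m\rceil-1)}\big)$. We also give a sharp bound on the propagation error of an entire training run, with no smoothness or convexity assumption. All results hold for sparse, block-sparse and low-rank notions of granularity.

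## 1. Introduction

In FL [1], a server trains a model by aggregating updates from clients whose data it cannot see. Malicious clients can use this to implant a backdoor, which changes the model's output on inputs carrying a trigger [2, 3, 4]. To first order, the attacker's gain in one round is the inner product of the aggregation error with a *trigger direction* $v$, the gradient of the targeted output. The server knows neither $v$ nor how concentrated it is.

This is why a Euclidean guarantee says little about backdoors. An error that is small next to the Euclidean spread of the benign updates can still be huge on a few coordinates. Xu, Zhang and Hu [5] respond with AlignIns, which tests each update both as a whole and on its top coordinates, and filters out those that fail either test. Their analysis, however, is Euclidean. Their design raises two questions. *Can one rule be provably robust at every granularity? If so, can that rule be a filter?*

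We answer both, for arbitrarily heterogeneous clients. We require that, along every direction $v$, the attacker gains no more than $\sqrt\kappa$ times the benign standard deviation along the worst direction of the same shape as $v$. This is equivalent to robustness in all symmetric norms simultaneously. Our contributions are as follows.

- **The optimal coefficient.** We determine $\kappa$ up to absolute constants for all $n$, $m$ and $d$ (Theorem 1). Not knowing the shape costs a factor $\min\{n,\log d/\log\log d\}$. To our knowledge, the order of this cost was not previously known.
- **The exact cost of filtering.** Every rule that gives each client one scalar weight loses a power of $d$, however many statistics it inspects. We find the exact exponent (Theorem 2).
- **A sharp propagation bound.** The distance to the clean final model can be kept within $O(\log d/\log\log d)$ times the effect of removing $m$ benign clients, in all symmetric norms at once. This factor is optimal (Theorem 3).

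The results are information-theoretic. Our rule takes nearly linear time in $d$ on vectors, but exponential time in $m$.

## 2. Background and Related Works

**Federated learning.** In each round, client $i\in[n]$ sends an update $\Delta_i$. The unknown benign set $B$ has $|B|\ge n-m$, where $1\le m<n/2$. The ideal aggregate is $\bar\Delta_B=|B|^{-1}\sum_{i\in B}\Delta_i$. We write

$$\gamma=\frac{m}{n-2m},\qquad \Lambda=\max\{\ell\in\mathbb N:\ell^\ell\le d\}=\Theta\Big(\frac{\log d}{\log\log d}\Big).$$

The letters $c$ and $C$ denote positive absolute constants that may change between lines.

**Defenses in FL.** Two families of rules are relevant here.

*1) Reweighting rules* return a linear combination of the updates, with data-dependent coefficients. They include Multi-Krum [6], the geometric median [7], spectral filtering [8], SMEA [9] and AlignIns [5].

*2) Coordinate-wise rules*, such as the median and the trimmed mean [10], compute each output coordinate from the same coordinate of the inputs.

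**Robustness in one norm.** In the Euclidean norm, every rule has coefficient at least $\gamma$ [11]; see [12] for a recent account. The benchmark given by the largest directional variance is used in [8, 9]. For any one given norm, the resilience argument of Steinhardt, Charikar and Valiant [13] yields the coefficient $O(\gamma)$. This is the closest earlier result, and we borrow its device of comparing two candidate benign sets through their intersection. The general-norm estimators of [14, 15] also take the norm as input. Guarantees for many norms at once have been studied in scheduling and allocation [16, 17].

## 3. Our Solution: GranSplice

**Granularity.** Updates lie in a Euclidean space $X$ of one of three kinds.

**Definition 1 (Profile).** The profile $z^*(1)\ge\dots\ge z^*(d)$ of $z\in X$ lists

1. the absolute values of its coordinates, if $X=\mathbb R^d$;
2. the Euclidean norms of its blocks, if $X$ is a product of $d$ blocks, such as neurons or layers;
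3. its singular values, if $X$ is a space of matrices whose shorter side is $d$.

We set $z^*(k)=0$ for $k>d$. Two elements have the *same shape*, written $v\sim v'$, if their profiles agree. A *symmetric norm* on $X$ is $\|z\|_g=g(z^*)$, where $g$ is a norm on $\mathbb R^d$ invariant under permutations and sign changes.

In the third case these are exactly the unitarily invariant norms. Let $\mathrm{head}_k(z)$ keep the $k-1$ largest components of $z$, using one fixed ordering (or singular value decomposition) of $z$ for all $k$. Put $\mathrm{tail}_k(z)=z-\mathrm{head}_k(z)$. We also use the *smoothed profile*

$$z^\#(k)=\max_{1\le j\le k}(j/k)^2z^*(j).$$

**Input.** GranSplice takes finitely many *candidates* $\mu_a\in X$ and *offsets* $y_{ab}\in X$ satisfying

$$\mu_a-y_{ab}=\mu_b-y_{ba}\qquad\text{for all }a,b. \tag{1}$$

For aggregation, the indices are the sets $B$ with $|B|\ge n-m$, and

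$$\mu_B=\bar\Delta_B,\qquad y_{BB'}=\bar\Delta_B-\bar\Delta_{B\cap B'}. \tag{2}$$

Define

$$E_a=\{y_{ab}\}_b,\qquad q_a(k)=\max_{y\in E_a}y^\#(k),\qquad s(k)=\min_aq_a(k),$$

and let $a(k)$ be an index attaining $s(k)$. Thus $q_a(k)$ measures how uncertain candidate $a$ is at scale $k$.

Put $R=\max\{2,\lfloor\Lambda^{1/36}\rfloor\}$, let $r$ be the least integer with $R^r>d$, and put $M=\lceil r^{1/3}\rceil$. Since $d<(\Lambda+1)^{\Lambda+1}$,

$$r\le C\Lambda,\qquad R^6\le64\Lambda^{1/6}. \tag{3}$$

Let $k_J=R^J$. For $0\le J<r$, *window* $J$ is the range of scales $k_J\le k<k_{J+1}$.

> **Algorithm 1: GranSplice**
>
> **Input:** candidates $\mu_a$ and offsets $y_{ab}$ satisfying (1).
>
> 1. Compute the coarse center $F_0$ by (4).
> 2. Assign an anchor $b(J)$ to each window $J$.
> 3. Return the spliced point $F$ in (5).

*1) Coarse centering.* Let $j_0=1$. While possible, let $j_{i+1}$ be the least power of two in $(j_i,d]$ with $s(j_{i+1})\le s(j_i)/2$. With $a_i=a(j_i)$, set

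$$F_0=\mu_{a_0}+\sum_iw_i,\qquad w_i=\mathrm{tail}_{j_{i+1}}(y_{a_{i+1}a_i})-\mathrm{tail}_{j_i}(y_{a_ia_{i+1}}). \tag{4}$$

Passing to scales at which a quantity halves is a standard device of interpolation theory [18].

*2) Anchor selection.* Call an index $a$ *tight* at $J$ if $q_a(k_J)\le R^2s(k_J)$. Call a vector $y$ *large* at $J$ if $y^\#(k_J)>s(k_J)/R^2$. An index $b$ may *claim* a set $W$ of still unclaimed windows if

- $|W|\ge r/M$ and $b$ is tight at every window of $W$, and
- each $y\in E_b$ is large at no more than $r/M^2$ windows of $W$.

Make claims, in any order, until none is possible. The anchor $b(J)$ of a claimed window is its claimant. The anchor of an unclaimed window is $a(k_J)$.

This step is what saves the factor $\log\log d$. A single anchor can be off by a power of $R$ inside a wide window. The claims ensure that, for every candidate, all such losses can be charged to only $O(r^{2/3})$ of its offsets.

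*3) Splicing.* Let $\nu_J=\mu_{b(J)}-F_0$. For $0\le J\le r$, put

$$\beta_J=\max\{\nu_I^*(k_{I'}):0\le I<r,\ I'\in\{I,I+1\},\ I'\ge J\}.$$

Call window $J$ *kept* if $\beta_J>2\beta_{J+1}$. The output is

$$F=F_0+\sum_{J\text{ kept}}z_J,\qquad z_J=\mathrm{head}_{k_{J+1}}(\nu_J)-\mathrm{head}_{k_J}(\nu_J). \tag{5}$$

## 4. Robustness and Propagation Error Analysis

The analysis rests on one deterministic statement, in which no norm appears. Inequalities between profiles are meant at every scale $k$.

**Lemma 1 (Splicing).** *Assume (1). For every index $a$:*

*(a) $(F_0-\mu_a)^\#\le Cq_a$.*

*(b) There are $Y,Y'\subseteq E_a$ with $|Y|\le2r+1$ and $|Y'|\le6r^{2/3}$ such that*

$$(F-\mu_a)^*\le C\Big(\max_{y\in Y}y^\#+R^6\max_{y\in Y'}y^\#\Big).$$

*Proof.* See Appendix C.2. ∎

### 4.1 Robustness Analysis of GranSplice

Let $\mathrm{sd}_B(v)$ be the standard deviation of $\langle v,\Delta_i\rangle$ for $i$ uniform in $B$. It is the support function of the ellipsoid

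$$\mathcal E_B=\Big\{\frac1{|B|}\sum_{i\in B}t_i(\Delta_i-\bar\Delta_B):\ \frac1{|B|}\sum_{i\in B}t_i^2\le1\Big\}.$$

Put $\sigma_g(B)=\max_{z\in\mathcal E_B}\|z\|_g$. Equivalently, $\sigma_g(B)$ is the maximum of $\mathrm{sd}_B$ over the dual unit ball. For the Euclidean norm, $\sigma_g(B)^2$ is the top eigenvalue of the benign covariance.

**Definition 2 ($\kappa$-robustness at every granularity).** A rule $F:X^n\to X$ is $\kappa$-robust at every granularity if, for all inputs, all $B$ with $|B|\ge n-m$, and all symmetric norms,

$$\|F-\bar\Delta_B\|_g^2\le\kappa\,\sigma_g(B)^2. \tag{6}$$

**Remark 1.** Requiring (6) for all symmetric norms is the same as requiring

$$|\langle v,F-\bar\Delta_B\rangle|\le\sqrt\kappa\,\max_{v'\sim v}\mathrm{sd}_B(v')\qquad\text{for every }v\in X. \tag{7}$$

Indeed, $\max_{v'\sim v}\langle v',z\rangle=\sum_kv^*(k)z^*(k)$, by the rearrangement inequality or von Neumann's trace inequality [19]. For $v\neq0$ this is a symmetric norm of $z$, so (6) gives (7). Conversely, the dual ball of a symmetric norm is closed under $\sim$, and maximizing (7) over it gives (6).

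**Theorem 1 (Optimal robustness).** *For all $d\ge1$ and $1\le m<n/2$, the optimal coefficient $\kappa^\star$ in Definition 2 satisfies*

$$c\,\gamma\min\{n,\Lambda\}\le\kappa^\star\le C\,\gamma\min\{n,\Lambda\}.$$

*The upper bound is attained by GranSplice with input (2), stopped at $F_0$ when $n\le\Lambda$.*

*Proof.* See Appendix C.3. ∎

**Theorem 2 (Limits of existing families).** *Let $\omega=\lceil n/m\rceil-1$.*

*(a) Among rules whose output lies in the linear span of the updates, the optimal coefficient $\kappa_{\rm span}$ satisfies*

$$c\,\frac mn\,d^{1/\omega}\le\kappa_{\rm span}\le36\,n\omega^2\,d^{1/\omega}.$$

*The upper bound is attained by averaging a subset of the updates.*

*(b) On $\mathbb R^d$, every coordinate-wise rule has $\kappa\ge c\,\gamma\min\{n,d\}$.*

*Proof.* See Appendix C.4. ∎

**Remark 2.** Take an attack ratio of $20\%$, the default in [5]. Every filter then has $\kappa=\Omega(d^{1/4})$, whatever tests it applies, and every coordinate-wise rule has $\kappa=\Omega(\min\{n,d\})$. GranSplice has $\kappa=O(\log d/\log\log d)$. Secret randomness does not avoid these lower bounds: if a randomized rule satisfies (7) in mean square, its expectation satisfies (7).

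**Remark 3.** Comparing directions of the same shape is what makes a logarithmic cost possible. If the maximum in (7) ranged only over sign changes of $v\in\mathbb R^d$, every rule would have $\kappa\ge c\gamma\min\{n,d\}$ (Appendix C.4).

### 4.2 Propagation Error of GranSplice in FL

The propagation error [20, 5] is the distance between the final model and the model that the benign clients would have trained alone. For each $D\subseteq[n]$ with $|D|\ge n-2m$, let $\theta_D$ be the result of $T$ rounds of FedAvg among the clients in $D$. Malicious clients act arbitrarily in every run that includes them. The clean model is $\theta_B$, and its *deletion sensitivity* is

$$\delta_g(B)=\max\{\|\theta_B-\theta_D\|_g:D\subseteq B,\ |B\setminus D|\le m\}.$$

This quantity involves only runs with no attacker.

**Theorem 3 (Optimal propagation error).** *Let $\hat\theta$ be the output of GranSplice on $\mu_B=\theta_B$ and $y_{BB'}=\theta_B-\theta_{B\cap B'}$. For arbitrary losses, every $T$ and every symmetric norm,*

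$$\|\hat\theta-\theta_B\|_g\le C\Lambda\,\delta_g(B).$$

*If $n\ge(\Lambda+1)m$, no server can guarantee a factor below $\Lambda/24$, even for quadratic losses and $T=1$.*

*Proof.* See Appendix C.5. ∎

**Remark 4.** The same proof gives a Helly-type theorem. If finitely many closed balls, each in its own symmetric norm, intersect pairwise, then they share a point after each is dilated by $C\Lambda$ about its center. The order $\log d/\log\log d$ is optimal.

## 5. Conclusion

One aggregation rule can resist triggers of all shapes, at a cost of exactly $\Theta(\min\{n,\log d/\log\log d\})$ in the robustness coefficient. Filtering whole updates costs a power of the dimension, so adding more detection metrics cannot close the gap.

Our guarantees are relative to benign variation, and they do not exclude a backdoor hidden within that variation. The constants are not optimized, and we make no empirical claim. It remains open what can be achieved in time polynomial in $m$, and whether one rule can handle sparse and low-rank shapes together at a similar cost.

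---

# Supplementary Material

## A. Attack Model and Defense Model

The attacker controls at most $m$ clients, knows the rule and all benign updates, and sends arbitrary vectors. The server knows the bound $m$ and fixes one of the three profiles in Definition 1. It has no data and no information about the trigger. No distributional assumption is placed on the benign clients.

## B. Computational Cost of GranSplice

There are $A\le(n+1)^m$ candidates and $A^2$ offsets. Each profile takes one sort, or one singular value decomposition. At most $M$ claims are made, and each is found by trying the $A$ indices and the $2^r\le2d$ sets of windows. On $\mathbb R^d$, the total is $O\big(A^2d\,(n+\mathrm{polylog}\,d)\big)$ operations. Theorem 3 also needs at most $(n+1)^{2m}$ training runs.

## C. Proof Preliminaries and Proofs

### C.1 Useful Inequalities

The *size* of $z$ is the number of nonzero entries of $z^*$. It is subadditive. Write $\|z\|_\infty=z^*(1)$, which is a norm. In all three settings,

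$$z^*(k)=\min\{\|z-u\|_\infty:\mathrm{size}(u)<k\}, \tag{8}$$

with the minimum attained at $u=\mathrm{head}_k(z)$. For matrices this is the Eckart–Young theorem.

Every symmetric $g$ is monotone on nonnegative sequences. We apply $g$ to the first $d$ terms of a sequence. The Ky Fan norm $P_k(z)=\sum_{j\le k}z^*(j)$ is nondecreasing in $k$, and $P_k(z)/k$ is nonincreasing. We use two known results.

- **Ky Fan dominance** [19]. If $x,x'\in\mathbb R^d$ are nonnegative and nonincreasing, and $\sum_{j\le k}x_j\le\sum_{j\le k}x'_j$ for all $k$, then $g(x)\le g(x')$ for every symmetric $g$.
- **Kashin–Tzafriri theorem** (see [21]). There is an absolute constant $C_0$ such that every matrix $V$ with unit columns has at least $\|V\|_F^2/(2\|V\|_{\rm op}^2)$ columns forming a submatrix of operator norm at most $C_0$.

**Lemma 2.** *(a) $z^*\le z^\#$, the sequence $z^\#(k)$ is nonincreasing, and $k^2z^\#(k)$ is nondecreasing.*

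*(b) $(x_1+\dots+x_t)^\#\le t^2\sum_ix_i^\#$.*

*(c) $g(z^\#)\le4\|z\|_g$.*

*Proof.* (a) This follows from $z^\#(k+1)=\max\{z^*(k+1),(k/(k+1))^2z^\#(k)\}$.

(b) By (8), $(\sum_ix_i)^*(j)\le\sum_ix_i^*(\lceil j/t\rceil)$. Multiply by $(j/k)^2\le t^2(\lceil j/t\rceil/k)^2$ and maximize over $j\le k$.

(c) Grouping the indices $j\in(k/2^{i+1},k/2^i]$ gives

$$z^\#(k)\le\sum_{i\ge0}4^{-i}z^*(\lceil k/2^{i+1}\rceil).$$

The sequence $k\mapsto z^*(\lceil k/t\rceil)$ is a sum of $t$ sequences, each dominated by a permutation of $z^*$. Hence $g(z^\#)\le\sum_i4^{-i}2^{i+1}\|z\|_g=4\|z\|_g$. ∎

The two monotonicity properties in (a) pass to sums and maxima, and in particular to $q_a$.

**Lemma 3.** *For $\emptyset\ne D\subseteq B$, we have $\bar\Delta_D-\bar\Delta_B\in\sqrt{|B\setminus D|/|D|}\;\mathcal E_B$. In particular, $E_B\subseteq\sqrt\gamma\,\mathcal E_B$ for the input (2).*

*Proof.* Take $t_i=(|B|/|D|)\mathbf 1[i\in D]-1$, whose mean square is $|B\setminus D|/|D|$. For $D=B\cap B'$, we have $|B\setminus D|\le m$ and $|D|\ge n-2m$. ∎

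**Lemma 4.** *If a finite set $Y\subseteq\mathcal E_B$ spans a space of dimension $t$, then $g(\max_{y\in Y}y^\#)\le24\sqrt t\,\sigma_g(B)$.*

*Proof.* Give $\mathrm{span}\,Y$ the inner product whose unit ball is its intersection with $\mathcal E_B$. Let $\Gamma$ be a standard Gaussian vector in this space.

For a unit vector $e$, let $\xi$ be the coordinate of $\Gamma$ along $e$. The reflection $\Gamma'=\Gamma-2\xi e$ has the same law as $\Gamma$. Lemma 2(b) gives $2|\xi|e^\#\le4(\Gamma^\#+\Gamma'^\#)$. Since $\mathbb E|\xi|=\sqrt{2/\pi}$, we get $e^\#\le6\,\mathbb E\Gamma^\#$.

By homogeneity, $\max_{y\in Y}y^\#\le6\,\mathbb E\Gamma^\#$. Jensen's inequality and Lemma 2(c) give

$$g\Big(\max_{y\in Y}y^\#\Big)\le24\,\mathbb E\|\Gamma\|_g\le24\sqrt t\,\sigma_g(B).\qquad∎$$

**Test vectors.** Embed $\mathbb R^d$ in $X$ using one coordinate per block, or the diagonal. Suppose $1+Q+\dots+Q^{L-1}\le d$ for positive integers $Q$ and $L$, with $Q\ge2$ unless $L=1$. Choose $u_1,\dots,u_L$ with disjoint supports, where $u_l$ has $Q^{l-1}$ entries equal to $Q^{-(l-1)/2}$. These vectors are orthonormal. The symmetric norms

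$$\|z\|_{(l)}=Q^{-(l-1)/2}P_{Q^{l-1}}(z)$$

satisfy

$$|\langle u_l,z\rangle|\le\|z\|_{(l)},\qquad\|u_{l'}\|_{(l)}=Q^{-|l-l'|/2},\qquad\sum_{l'\ne l}\|u_{l'}\|_{(l)}\le\frac7{\sqrt Q}. \tag{9}$$

### C.2 Proof of Lemma 1

**Part (a).** By (1) and (4), $\mu_{a_{i+1}}-\mu_{a_i}-w_i$ is a difference of two heads, so its size is at most $2(j_{i+1}-1)$. Also,

$$\|w_i\|_\infty\le s(j_{i+1})+s(j_i)\le2s(j_i).$$

Telescoping gives

$$F_0-\mu_{a_i}=-\sum_{h<i}(\mu_{a_{h+1}}-\mu_{a_h}-w_h)+\sum_{h\ge i}w_h. \tag{10}$$

The $j_h$ at least double and the $s(j_h)$ at least halve. So the first sum has size at most $4(j_i-1)$, and the second has $\|\cdot\|_\infty$ at most $4s(j_i)$.

Fix $k\le d$. Let $j$ be the largest power of two with $6(j-1)<k$, so that $j\le k\le12j$. Let $i$ be the last index with $j_i\le j$. By construction, $s(j_i)\le2s(j)$.

Add $\mu_{a_i}-\mu_a=y_{a_ia}-y_{aa_i}$ to (10). Remove the first sum in (10), together with $\mathrm{head}_j$ of each of these two offsets. The removed part has size at most $6(j-1)<k$. By (8),

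$$(F_0-\mu_a)^*(k)\le5s(j_i)+q_a(j)\le11q_a(j)\le11\cdot144\,q_a(k).$$

Since $k^2q_a(k)$ is nondecreasing, the same bound holds for the smoothed profile.

**Part (b).** Fix $a$ and put $\eta_J=y_{b(J)a}^\#(k_J)$. This offset belongs to the anchor, and the main task is to bound it by offsets belonging to $a$.

*Step 1: the sets $Y$ and $Y'$.* For $0\le J\le r$, choose $x_J\in E_a$ with $x_J^\#(k_J)=q_a(k_J)$. Let $Y$ consist of these $r+1$ vectors and the $r$ offsets $y_{ab(J)}$.

Call a window $J$ *bad* in either of two cases:

1. $J$ is claimed and $y_{b(J)a}$ is large at $J$;
2. $J$ is unclaimed and $a$ is tight at $J$.

We construct $Y'\subseteq E_a$ such that

$$\max_{y\in Y'}y^\#(k_J)\ge s(k_J)/R^2\qquad\text{for every bad }J. \tag{11}$$

Claimed sets are disjoint and contain at least $r/M$ windows each, so there are at most $M$ claims. For a claim $(b,W)$, the single vector $y_{ba}\in E_b$ is large at no more than $r/M^2$ windows of $W$. Hence at most $r/M$ windows are bad of the first kind. For each of them, put $x_J$ in $Y'$.

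Now let $W$ be the set of bad windows of the second kind. Suppose $|W|\ge r/M$. Since no further claim was possible, $a$ cannot claim $W$. So some $y\in E_a$ is large at more than $r/M^2$ windows of $W$. Put $y$ in $Y'$, delete those windows from $W$, and repeat. After at most $M^2$ repetitions, fewer than $r/M$ windows remain. For each remaining $J$, put $x_J$ in $Y'$.

This gives (11), with $|Y'|\le M^2+2r/M\le6r^{2/3}$.

*Step 2: the envelope.* Taking an empty maximum to be zero, let

$$G=\max_{y\in Y}y^\#+R^6\max_{y\in Y'}y^\#.$$

Then $G$ is nonincreasing, $k^2G(k)$ is nondecreasing, and $q_a(k_J)\le G(k_J)$ for $0\le J\le r$. We claim that

$$\eta_J\le G(k_{J+1})\qquad\text{for every window }J. \tag{12}$$

Suppose $J$ is not bad. If it is claimed, then $\eta_J\le s(k_J)/R^2\le q_a(k_J)/R^2$. If it is unclaimed, then $\eta_J\le s(k_J)<q_a(k_J)/R^2$. In both cases $\eta_J\le q_a(k_{J+1})\le G(k_{J+1})$.

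Suppose $J$ is bad. Every anchor is tight at its own window, so (11) gives

$$\eta_J\le R^2s(k_J)\le R^4\max_{y\in Y'}y^\#(k_J)\le R^6\max_{y\in Y'}y^\#(k_{J+1}).$$

This proves (12).

Next, (1) gives $\nu_J=(\mu_a-F_0)-y_{ab(J)}+y_{b(J)a}$. For $k\in\{k_J,k_{J+1}\}$, part (a), Lemma 2(b) and (12) yield

$$\nu_J^*(k)\le9\big(Cq_a(k)+q_a(k)+\eta_J\big)\le CG(k).$$

Since $G$ is nonincreasing, it follows that

$$\beta_J\le CG(k_J)\qquad(0\le J\le r). \tag{13}$$

*Step 3: the spliced point.* The piece $z_I$ has size at most $k_{I+1}-k_I$, and $\|z_I\|_\infty\le\beta_I$. For any window $J$,

$$F-\mu_{b(J)}=\Big[\sum_{\text{kept }I<J}z_I-\mathrm{head}_{k_J}(\nu_J)\Big]+\Big[\sum_{\text{kept }I>J}z_I-\mathrm{tail}_{k_{J+1}}(\nu_J)-\mathbf 1[J\text{ not kept}]\,z_J\Big].$$

The first bracket has size at most $2(k_J-1)$. The sequence $\beta$ is nonincreasing and more than halves after each kept window. So the three terms in the second bracket have $\|\cdot\|_\infty$ at most $2\beta_{J+1}$, $\beta_{J+1}$ and $2\beta_{J+1}$, respectively.

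Given $k\le d$, put $j=\lceil k/4\rceil$ and let $J$ be the window containing $j$. Write

$$F-\mu_a=(F-\mu_{b(J)})+y_{b(J)a}-y_{ab(J)}.$$

Remove the first bracket, together with $\mathrm{head}_j$ of each offset. The removed part has size at most $4(j-1)<k$. By (8), (12) and (13),

$$(F-\mu_a)^*(k)\le5\beta_{J+1}+\eta_J+y_{ab(J)}^*(j)\le CG(j)\le16C\,G(k).\qquad∎$$

### C.3 Proof of Theorem 1

**Upper bound.** Fix $B$ and $g$. By Lemma 3, $E_B\subseteq\sqrt\gamma\,\mathcal E_B$. Lemmas 1(b) and 4, together with (3), give

$$\|F-\bar\Delta_B\|_g\le C\sqrt\gamma\,\big(\sqrt r+R^6r^{1/3}\big)\sigma_g(B)\le C\sqrt{\gamma\Lambda}\;\sigma_g(B).$$

The set $E_B$ spans at most $n$ dimensions. So Lemmas 1(a) and 4 give $\|F_0-\bar\Delta_B\|_g\le C\sqrt{\gamma n}\,\sigma_g(B)$.

**Lower bound.** Fix a set $B_0$ of $h=n-m$ clients. Put $p=m/h$, so that $p/(1-p)=\gamma$. For each $m$-subset $S\subset B_0$, consider the unit vector

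$$v_S=\frac{\mathbf 1_S-p\mathbf 1}{\sqrt{hp(1-p)}}\in\mathbb R^{B_0}.$$

By permutation symmetry, $\sum_Sv_Sv_S^\top$ is a multiple of the projection onto $\mathbf 1^\perp$. The matrix $V$ with these columns therefore has $\|V\|_F^2/\|V\|_{\rm op}^2=h-1$. By the Kashin–Tzafriri theorem, for any $L\le\lceil(h-1)/2\rceil$ there are sets $S_1,\dots,S_L$ with

$$\big\|[v_{S_1},\dots,v_{S_L}]\big\|_{\rm op}\le C_0. \tag{14}$$

Take $L=\min\{\Lambda,\lceil(h-1)/2\rceil\}\ge\min\{\Lambda,n/8\}$. Use test vectors with $Q=L$, which fit because $L^L\le d$. Let

$$\Delta_i=\sum_{l=1}^L\mathbf 1[i\in S_l]\,u_l,\qquad i\in[n]. \tag{15}$$

Let $F$ be the output of a rule satisfying Definition 2.

First take $B_l=[n]\setminus S_l$ as the benign set. For $l'\ne l$, the variance of $\mathbf 1_{S_{l'}}$ on $B_l$ is at most

$$|S_{l'}\setminus S_l|/h\le\min\{p,1-p\}\le2p(1-p).$$

Every element of $\mathcal E_{B_l}$ is thus a combination of the $u_{l'}$, $l'\ne l$, with coefficients at most $\sqrt{2p(1-p)}$ in absolute value. Also $\langle u_l,\bar\Delta_{B_l}\rangle=0$. Applying (6) in the norm $\|\cdot\|_{(l)}$ and using (9), we get

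$$\langle u_l,F\rangle^2\le98\,\kappa\,p(1-p)/L.$$

Summing over $l$, the projection of $F$ onto $\mathrm{span}\{u_l\}$ has Euclidean norm at most $10\sqrt{\kappa p(1-p)}$.

Now take $B_0$ as the benign set. Its mean is $p\sum_lu_l$, which has norm $p\sqrt L$. By (14), its covariance has top eigenvalue at most $C_0^2p(1-p)$. The Euclidean case of (6) and the triangle inequality give

$$p\sqrt L\le(10+C_0)\sqrt{\kappa p(1-p)}.$$

Hence $\kappa\ge\gamma L/(10+C_0)^2$. ∎

### C.4 Proof of Theorem 2

**Part (a), lower bound.** Note that $\omega\ge2$. If $d<2^{\omega+1}$, then $d^{1/\omega}<3$ and Theorem 1 suffices. Otherwise, put

$$L=\omega+1,\qquad Q=\lfloor(d/2)^{1/\omega}\rfloor\ge\max\{2,\,d^{1/\omega}/3\}.$$

The test vectors use at most $2Q^\omega-1<d$ coordinates. Let $e$ be the unit vector of an unused coordinate.

Partition the clients into $L=\lceil n/m\rceil$ groups of size at most $m$, and let group $l$ send $u_l+He$. The output has the form $F=\sum_l\lambda_l(u_l+He)$. The ellipsoids $\mathcal E_B$ do not depend on $H$, while the error along $e$ is $H(\sum_l\lambda_l-1)$. For large $H$, (6) therefore forces $\sum_l\lambda_l\ge1/2$. So some $\lambda_l\ge1/(2L)$.

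Let $B$ be the complement of that group. Then $\|F-\bar\Delta_B\|_{(l)}\ge1/(2L)$. On $B$, the indicator of each other group has variance at most $2m/n$. By (9), $\sigma_g(B)^2\le98m/(nQ)$ in the norm $\|\cdot\|_{(l)}$. Since $L\le2n/m$,

$$\kappa\ge\frac{nQ}{392\,mL^2}\ge c\,\frac mn\,d^{1/\omega}.$$

**Part (a), upper bound.** Let $\rho=d^{1/(2\omega)}$ and $\ell_j=\lceil\rho^{2j-1}\rceil$ for $1\le j\le\omega$. Then

$$\ell_1\le2\rho,\qquad\ell_{j+1}/\ell_j\le2\rho^2,\qquad d/\ell_\omega\le\rho.$$

Let $\sigma_j(B)=\max_{y\in\mathcal E_B}P_{\ell_j}(y)$, and let $B_j$ minimize it over sets of size at least $n-m$. The set $I=\bigcap_jB_j$ is nonempty, because $\omega m<n$. The rule returns $\bar\Delta_I$.

Fix a benign set $B$, and put $z=\bar\Delta_I-\bar\Delta_B$ and $\sigma_j=\sigma_j(B)$. Lemma 3, applied along the chain $I,\ B_j,\ B_j\cap B,\ B$, gives $P_{\ell_j}(z)\le3\sqrt n\,\sigma_j$. Choose $y_j\in\mathcal E_B$ with $P_{\ell_j}(y_j)=\sigma_j$.

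For $\ell_j\le k\le\ell_{j+1}$, we have $P_k(y_j)\ge\sigma_j$ and $P_k(y_{j+1})\ge\sigma_{j+1}k/\ell_{j+1}$. Bounding a minimum by a geometric mean,

$$P_k(z)\le3\sqrt n\min\Big\{\frac k{\ell_j}\sigma_j,\ \sigma_{j+1}\Big\}\le3\sqrt{2n}\,\rho\sqrt{P_k(y_j)P_k(y_{j+1})}.$$

For $k<\ell_1$, we have $P_k(z)\le3\sqrt n\,\ell_1P_k(y_1)$. For $\ell_\omega<k\le d$, we have $P_k(z)\le3\sqrt n\,(d/\ell_\omega)P_k(y_\omega)$.

In all cases, $P_k(z)\le6\sqrt n\,\rho\sum_jP_k(y_j)$. Ky Fan dominance, applied to $z^*$ and $6\sqrt n\rho\sum_jy_j^*$, gives $\|z\|_g\le6\sqrt n\,\rho\,\omega\,\sigma_g(B)$. Squaring gives the stated bound.

**Part (b).** Take $L=\min\{d,\lceil(h-1)/2\rceil\}$ and sets $S_l$ as in (14). On the input $\Delta_i=\mathbf 1[i\in S_l]e_l$, all updates in $[n]\setminus S_l$ vanish, so (6) forces the output to be zero.

A coordinate-wise rule must therefore return zero in the first $L$ coordinates on the input (15) with $u_l=e_l$. The Euclidean case of (6) for $B_0$ gives $p^2L\le\kappa C_0^2p(1-p)$. Hence $\kappa\ge\gamma L/C_0^2$.

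The same input proves Remark 3. Under that stronger requirement, $v=e_l$ with $B=[n]\setminus S_l$ forces coordinate $l$ of any rule's output to vanish. Then $v=L^{-1/2}\sum_le_l$ with $B=B_0$ gives the same inequality. ∎

### C.5 Proof of Theorem 3

**Upper bound.** Condition (1) holds whatever the malicious clients do, since both sides equal $\theta_{B\cap B'}$. For the true benign set $B$, every $y\in E_B$ has $\|y\|_g\le\delta_g(B)$. Bound each maximum in Lemma 1(b) by a sum, and apply Lemma 2(c) and (3):

$$\|\hat\theta-\theta_B\|_g\le C\big(r+R^6r^{2/3}\big)\delta_g(B)\le C\Lambda\,\delta_g(B).$$

**Lower bound.** Use test vectors with $L=\lceil\Lambda/2\rceil$ and $Q=L^2$. They fit because $L^{2L-1}\le\Lambda^\Lambda\le d$. Let $\|\cdot\|_{(0)}=\sum_l\|\cdot\|_{(l)}$. By (9), $\|u_l\|_{(0)}\le5$.

Choose disjoint $m$-sets $S_1,\dots,S_L$ inside a set $B_0$ of size $n-m$. Give client $i$ the loss $\frac12\|\theta-x_i\|_2^2$, where $x_i=u_l$ for $i\in S_l$ and $x_i=0$ otherwise. One unit gradient step from zero gives $\theta_D=|D|^{-1}\sum_{i\in D}x_i$. With $p=m/(n-m)$, it follows that

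$$\delta_g(B)\le p\max_{i,i'\in B}\|x_i-x_{i'}\|_g.$$

Let all clients follow the protocol, so that the server's output $\hat\theta$ does not depend on which set is benign. Suppose it achieves a factor $K$.

The set $[n]\setminus S_l$ and the norm $\|\cdot\|_{(l)}$ give $|\langle u_l,\hat\theta\rangle|\le2Kp/L$. The set $B_0$ and the norm $\|\cdot\|_{(0)}$ then give

$$Lp-2Kp\le\sum_l|\langle u_l,\hat\theta\rangle-p|\le\|\hat\theta-\theta_{B_0}\|_{(0)}\le10Kp.$$

Hence $K\ge L/12\ge\Lambda/24$. ∎

**Proof of Remark 4.** Let $\mu_a$ be the centers. For each pair of balls, choose a common point and write it as $\mu_a-y_{ab}=\mu_b-y_{ba}$. The upper-bound argument above then applies to each ball in its own norm.

For sharpness, keep the same test vectors. Take the ball of radius $5$ in $\|\cdot\|_{(0)}$ about $\mu_0=\sum_lu_l$. For each $l$, take the ball of radius $1/L$ in $\|\cdot\|_{(l)}$ about $\mu_0-u_l$. Balls $0$ and $l$ both contain $\mu_0-u_l$, and balls $l\neq l'$ both contain $\mu_0-u_l-u_{l'}$.

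A point $z$ common to all the $K$-dilates satisfies $|\langle u_l,z\rangle|\le K/L$ for every $l$. Therefore $L-K\le\|z-\mu_0\|_{(0)}\le5K$, and $K\ge\Lambda/12$. ∎
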